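# The Tolerant Learning Hierarchy for Computable Learners: Countable Intervals and First-Order Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In tolerant learning, introduced by Cipriani, Ritter and San Mauro, a learner reads an enumeration of a nonempty computably enumerable (c.e.) set and must converge to an index that is correct up to a given equivalence relation. Their hierarchy of such relations, ordered by learning power, allows learners to be arbitrary functions. We study the hierarchy obtained when learners are computable and the relations remain arbitrary.

We determine its countable intervals up to isomorphism, show that each of them occurs as a final segment, and prove that every other interval contains an antichain of size continuum. The finite intervals are exactly the finite products of finite partition lattices, and every countable Boolean algebra occurs. In particular, the computable hierarchy is not dense and, unlike the non-effective one, has coatoms. We then prove that its first-order theory is computably isomorphic to true second-order arithmetic. Finally, we answer negatively the question whether computable learning with finitely many anomalies implies computable learning up to equality of maxima.

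## 1. Introduction

In Gold's paradigm [Gol67], a machine is shown the elements of an unknown c.e. set one at a time and must eventually settle on a program that enumerates it. Much of the classical theory concerns what the machine gains when this program may be imperfect, for instance on finitely many inputs [CL82, CS83]. Cipriani, Ritter and San Mauro [CRSM26] proposed to measure correctness by an arbitrary equivalence relation on c.e. sets, and to compare such relations by the families that they make learnable. The resulting degree structure is the *tolerant learning hierarchy* $\mathsf{TLH}$. They proved, among other things, that it is a lower semilattice with neither atoms nor coatoms.

That analysis rests on a tell-tale characterisation of learnability, which needs non-effective learners. For computable learners, they exhibit one relation that makes every family learnable but does not make every family computably learnable, and they leave the general theory open. The present paper develops this theory. We write $\mathsf{CTLH}$ for the hierarchy defined with computable learners.

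The new phenomenon is that a machine cannot confine its convergence to the c.e. sets. We represent targets as points of Cantor space, in such a way that learners become oracle machines. A family then has a *hull*, consisting of the points at which every machine that halts on the family must also halt. Two classes of a tolerance relation may share a point of their hulls, and then no machine separates them near that point. We show that such shared points account for every failure of density in $\mathsf{CTLH}$.

Our questions are the traditional ones for a degree structure. For the Turing degrees, the countable initial segments were determined by Lachlan and Lebeuf [LL76], and the complexity of the theory by Simpson [Sim77]. Andrews, Belin and San Mauro [ABSM23] analysed minimal covers of equivalence relations under computable reducibility and showed that the theory of that structure is equivalent to second-order arithmetic. In learning theory, the degrees of inferability [KS96] order oracles, whereas we order criteria of correctness. Topological treatments of identification in the limit include [Aps94, dB10]. The closest work is [CRSM26], from which we use the locking sequence theorem and the characterisation of universality.

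Our main results are the following.

1. *Intervals* (Theorem 4.6). Every interval of $\mathsf{CTLH}$ is either countable or contains an antichain of size $2^{\aleph_0}$. The countable intervals are, up to isomorphism, exactly the posets $\Pi(\Delta_1,\dots,\Delta_k)$ of Definition 4.1, which are built from finitely many closed subsets of Cantor space. Each of them is isomorphic to a final segment.

2. *Failure of density* (Corollary 4.7). The finite intervals are exactly the finite products of finite partition lattices, and every countable Boolean algebra is isomorphic to a final segment. There are continuum many coatoms and no atoms. Thus the computable counterpart of the density question [CRSM26, Question 4.17] has a negative answer, and $\mathsf{CTLH}$ is not elementarily equivalent to $\mathsf{TLH}$.

3. *The theory* (Theorem 5.3). The first-order theory of $\mathsf{CTLH}$ is computably isomorphic to true second-order arithmetic. This already holds for the part of $\mathsf{CTLH}$ that collapses to the single top degree of $\mathsf{TLH}$.

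4. *Benchmarks* (Theorem 6.1). For learners with oracle $Z$, learnability with finitely many anomalies implies learnability up to equality of maxima if and only if $\emptyset''\leq_T Z'$. The case $Z=\emptyset$ answers the second question in [CRSM26, Section 7].

Section 2 gives a normal form for learners and degrees. Section 3 introduces hulls and proves the main technical theorem. Section 4 classifies the countable intervals, Section 5 treats the first-order theory, and Section 6 treats the benchmark relations.

## 2. Preliminaries

We write $(W_e)$ and $(D_u)$ for the standard enumerations of the c.e. sets and the finite sets. For a binary string $\sigma$, the **cylinder** $[\sigma]$ is the set of its extensions in $2^\omega$. A **$\Sigma^0_1$ class** is the union of a c.e. set of cylinders. Neighbourhoods are always clopen, and "near $p$" means "within some neighbourhood of $p$".

An **interval** of a poset is a set $[a,b]=\{d:a\leq d\leq b\}$ with $a\leq b$. It is a **final segment** if $b$ is the top element. We say that $b$ **covers** $a$ if $[a,b]$ has exactly two elements. An interval is **narrow** if it contains no antichain of size $2^{\aleph_0}$. Recall that $(\mathcal P(\omega),\subseteq)$ contains such an antichain.

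We use three standard facts from [Kec95, Sections 6, 13 and 19].

- A nonempty Polish space without isolated points is uncountable, and every uncountable Polish space contains a copy of $2^\omega$.
- Declaring countably many closed subsets of a Polish space to be open yields a Polish topology.
- (Mycielski) If $R\subseteq 2^\omega\times2^\omega$ is meagre, there is a nonempty perfect set such that $(x,y)\notin R$ for all distinct members $x,y$.

### 2.1. The learning paradigm

A **tolerance relation** is any equivalence relation on the c.e. sets. A **target** is a nonempty c.e. set, and a **family** is a set of targets. A learner $\mathbf M\colon\omega^{<\omega}\to\omega$ **$E$-learns** a family $\mathfrak K$ if, for every $A\in\mathfrak K$ and every enumeration $\mu$ of $A$, the sequence $\mathbf M(\mu[s])$ is eventually constant with a value $i$ satisfying $W_i\mathrel E A$. As in [CRSM26], $E\leq_{\mathrm{Learn}}F$ means that every $E$-learnable family is $F$-learnable, and $E$ is **universal** if every family is $E$-learnable. These two notions allow arbitrary learners.

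**Definition 2.1.** The **degree** $\mathcal L(E)$ of a tolerance relation $E$ is the collection of families that are $E$-learned by some computable learner. The **computable tolerant learning hierarchy** $\mathsf{CTLH}$ is the set of degrees, ordered by inclusion.

Its bottom $\mathbf 0$ is the degree of equality, and its top $\mathbf 1$ is the degree of the one-class relation.

**Lemma 2.2.** *If $\mathcal L(E)\subseteq\mathcal L(F)$, then $E\leq_{\mathrm{Learn}}F$.*

*Proof.* The targets in any one $E$-class are $E$-learned by a constant learner, so we may fix an $F$-learner for them. Suppose that $\mathbf M$ $E$-learns $\mathfrak K$. To $F$-learn $\mathfrak K$, on input $\sigma$ run the learner fixed for the class of $W_{\mathbf M(\sigma)}$. ∎

We may therefore call a degree **universal** if its relations are universal. The universal degrees are closed upwards.

### 2.2. Learners as functionals

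For $A\subseteq\omega$, put
$$J(A)=\{e:(\exists u\in W_e)\ D_u\subseteq A\}\in2^\omega .$$
The following properties are immediate.

- (J1) $J$ is injective, and $J(W_e)$ is computable from $\emptyset'$ uniformly in $e$.
- (J2) $\emptyset'$ is computable from $J(A)$ by a procedure independent of $A$.
- (J3) If $B_s\subseteq A$ for all $s$, and each element of $A$ lies in almost all $B_s$, then $J(B_s)\to J(A)$.

We identify each target $A$ with the point $J(A)$. The targets thus form a countable set $X\subseteq2^\omega$. We write $x_e$ for the point corresponding to $W_e\neq\emptyset$.

A **functional** is a partial map from $2^\omega$ to $\omega$ computed by an oracle machine. There are countably many functionals, and their domains are the $\Sigma^0_1$ classes. A halting computation of $f$ on $p$ reads only some initial segment $\sigma$ of $p$, its **use**, and $f$ is constant on $[\sigma]$. By (J2), a functional may consult $\emptyset'$ on inputs from $X$.

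The next lemma combines the Blum–Blum argument for order independence [BB75] with the uniform limit lemma (compare [Bra18]).

**Lemma 2.3.** *A family $\mathfrak K$ belongs to $\mathcal L(E)$ if and only if some functional $f$ satisfies $W_{f(x)}\mathrel E x$ for all $x\in\mathfrak K$.*

*Proof.* Suppose that $f$ is given. From the initial segments of an enumeration of $A$ we can compute finite sets $J_s$ increasing to $J(A)$. At stage $s$, run $f$ on $J_s$ for $s$ steps, and output the result, or $0$ if there is none. For $A\in\mathfrak K$, these outputs converge to $f(J(A))$.

Conversely, let $\mathbf M$ be a computable $E$-learner for $\mathfrak K$. Call $\sigma$ *stable on $A$* if $\operatorname{range}(\sigma)\subseteq A$ and $\mathbf M(\sigma\tau)=\mathbf M(\sigma)$ whenever $\operatorname{range}(\tau)\subseteq A$. The first condition and the negation of the second both have the form $e\in J(A)$, with $e$ computable from $\sigma$. Hence a functional can search for a stable $\sigma$ and output $\mathbf M(\sigma)$. Every $A\in\mathfrak K$ has a stable string, by the locking sequence theorem [CRSM26, Theorem 3.2]. Any stable string extends to an enumeration of $A$, so the output is correct. ∎

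### 2.3. Named partitions

For a computable learner it matters both how targets are grouped and how the groups are named. We shall need to vary these independently.

**Definition 2.4.** A **named partition** is a sequence $P=(P_i)_{i\in\omega}$ of subsets of $X$, any two equal or disjoint, for which some total $h\leq_T\emptyset'$ satisfies $x_e\in P_{h(e)}$ whenever $W_e\neq\emptyset$. The nonempty $P_i$ are its **blocks**, and $i$ is a **name** of $P_i$. A functional $f$ **$P$-learns** $\mathfrak K$ if $x\in P_{f(x)}$ for all $x\in\mathfrak K$. We write $\mathcal L(P)$ for the collection of families that some functional $P$-learns.

The map $i\mapsto P_i$ is subject to no further effectivity requirement.

**Lemma 2.5.** *The collections $\mathcal L(P)$ are exactly the degrees.*

*Proof.* Given $E$, take $P_i=\{x\in X:x\mathrel E W_i\}$ and apply Lemma 2.3.

Given $P$, put $\lambda(\emptyset)=\emptyset$ and $\lambda(\{n\})=P_n$. If $A$ is c.e. and $|A|\geq2$, let $\lambda(A)$ be the block containing $A$. Define $A\mathrel E B$ by $\lambda(A)=\lambda(B)$.

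From $J(A)$ we can decide whether $A$ is a singleton and, if so, find an index $e$ for it. Then $e$ is a correct answer for $E$, and $h(e)$ is a correct answer for $P$.

For $|A|\geq2$, correct answers can be translated in both directions. If $A\in P_n$, then $\{n\}\mathrel E A$. If $W_e\mathrel E A$, use $\emptyset'$ to decide whether $W_e$ is a singleton $\{n\}$. If it is, then $A\in P_n$, and otherwise $A\in P_{h(e)}$. Hence $\mathcal L(E)=\mathcal L(P)$. ∎

Write $P\preceq Q$ if some total $r\leq_T\emptyset'$ satisfies $P_i\subseteq Q_{r(i)}$ for all $i$. This implies $\mathcal L(P)\subseteq\mathcal L(Q)$.

Let $\eta$ be an equivalence relation on some of the blocks of $P$, extended by equality to the others. The named partition $P/\eta$ is obtained by replacing each nonempty $P_i$ with the union of its $\eta$-class. Then $P\preceq P/\eta$. If $P\preceq Q$ and $\eta$ only relates blocks lying in the same $Q$-block, then also $P/\eta\preceq Q$.

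Two degrees **agree on** $Y\subseteq2^\omega$ if they contain the same subsets of $Y\cap X$.

**Lemma 2.6.**

(a) *Degrees are closed under subfamilies. If finitely many clopen sets $U_m$ cover $\mathfrak K$, and each $\mathfrak K\cap U_m$ belongs to $\mathbf a$, then $\mathfrak K\in\mathbf a$. Two degrees that agree near every point are equal.*

(b) *The intersection of two degrees is a degree, denoted $\mathbf a\wedge\mathbf b$. Any degrees $\mathbf a\leq\mathbf b$ have representatives $P\preceq Q$.*

(c) *(Gluing.) Given a finite clopen partition $(U_m)$ of $2^\omega$ and degrees $\mathbf a_m$, there is a unique degree agreeing with $\mathbf a_m$ on $U_m$ for each $m$.*

*Proof.* For (a), a functional can decide membership in a clopen set. The last assertion follows by compactness. For (b), the named partition $\langle i,j\rangle\mapsto P_i\cap Q_j$ represents $\mathcal L(P)\cap\mathcal L(Q)$ and is $\preceq Q$. For (c), let $P^m$ represent $\mathbf a_m$ and use $\langle m,i\rangle\mapsto P^m_i\cap U_m$. This is a named partition by (J1). ∎

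## 3. Hulls and kernels

We now locate the points at which a learner is forced to commit itself, and record which blocks a degree identifies there.

**Definition 3.1.** The **hull** $\widehat{\mathfrak K}$ of a family $\mathfrak K$ is the intersection of all $\Sigma^0_1$ classes containing $\mathfrak K$. For $p\in2^\omega$, let $V_p(P)$ be the set of blocks $C$ of $P$ with $p\in\widehat C$.

Clopen sets are $\Sigma^0_1$ classes, and these classes are closed under finite unions. Hence, for clopen $U$,
$$\mathfrak K\subseteq\widehat{\mathfrak K}\subseteq\overline{\mathfrak K},\qquad \widehat{\mathfrak K\cup\mathfrak K'}=\widehat{\mathfrak K}\cup\widehat{\mathfrak K'},\qquad \widehat{\mathfrak K\cap U}=\widehat{\mathfrak K}\cap U .$$

**Lemma 3.2.** *Let $\mathfrak K\in\mathcal L(P)$ and $p\in2^\omega$.*

(a) *If $p\in\widehat{\mathfrak K}$, then exactly one block of $P$ contains $\mathfrak K$ near $p$, and this block belongs to $V_p(P)$.*

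(b) *If $p\notin\widehat{\mathfrak K}$, then $\mathfrak K$ is $P$-learned by a functional that is undefined at $p$.*

*Proof.* Let $f$ $P$-learn $\mathfrak K$. In case (a), $f(p)$ is defined, so $\mathfrak K\subseteq P_{f(p)}$ near $p$. For every neighbourhood $U$ of $p$ we have $p\in\widehat{\mathfrak K\cap U}$, and in particular $\mathfrak K\cap U\neq\emptyset$. This gives the remaining assertions. In case (b), restrict $f$ to a $\Sigma^0_1$ class that contains $\mathfrak K$ and omits $p$. ∎

Every block of $P$ belongs to $\mathcal L(P)$. So if $\mathcal L(P)\subseteq\mathcal L(Q)$, Lemma 3.2 gives a map $V_p(P)\to V_p(Q)$, sending $C$ to the $Q$-block that contains $C$ near $p$. These maps commute with composition, and are therefore bijections when $\mathcal L(P)=\mathcal L(Q)$. We may thus write $V_p(\mathbf a)$ without specifying a representative.

**Definition 3.3.** Fix a degree $\mathbf a$. The **kernel** at $p$ of a degree $\mathbf d\geq\mathbf a$ is the equivalence relation $\sim_{\mathbf d,p}$ on $V_p(\mathbf a)$ that relates blocks with the same image in $V_p(\mathbf d)$.

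**Lemma 3.4.** *Let $\mathbf a=\mathcal L(P)$.*

(a) *For $C,D\in V_p(P)$, we have $C\sim_{\mathbf d,p}D$ if and only if $(C\cup D)\cap U\in\mathbf d$ for some neighbourhood $U$ of $p$. Hence kernels increase with the degree, the kernel of a meet is the intersection of the kernels, and degrees agreeing near $p$ have the same kernel at $p$.*

(b) *Given finitely many distinct points $p_m$ and equivalence relations $\eta_m$ on $V_{p_m}(P)$, some $\mathbf d\geq\mathbf a$ has kernel $\eta_m$ at $p_m$ for every $m$.*

*Proof.* Part (a) follows from Lemma 3.2(a). For (b), the kernel of $P/\eta_m$ at $p_m$ is $\eta_m$. Glue these degrees along a clopen partition separating the points. ∎

### 3.1. Narrow intervals

We show that in a narrow interval all differences between degrees are visible in the kernels. First we exclude differences caused only by names.

**Lemma 3.5.** *Suppose that $P\preceq P'$ have the same blocks and that $[\mathcal L(P),\mathcal L(P')]$ is narrow. Then $\mathcal L(P)=\mathcal L(P')$.*

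*Proof.* Suppose instead that $f$ $P'$-learns a family $\mathfrak K\notin\mathcal L(P)$. For $Z\subseteq\omega$, put
$$P^Z_{2i}=P_i,\qquad P^Z_{2j+1}=\begin{cases}P'_j&\text{if }j\in Z,\\ \emptyset&\text{otherwise,}\end{cases}\qquad \mathfrak K_Z=\{x\in\mathfrak K:f(x)\in Z\}.$$
Then $P\preceq P^Z\preceq P'$ and $\mathfrak K_Z\in\mathcal L(P^Z)$. Any finite number of $P'$-names can be converted into $P$-names by a table. Consequently $\mathcal L(P^Z)=\mathcal L(P)$ when $Z$ is finite, and $\mathfrak K_Z\notin\mathcal L(P)$ when $Z$ is cofinite.

Fix a functional $g$. We claim that the set of pairs $(Y,Z)$ such that $g$ $P^Z$-learns $\mathfrak K_Y$ is nowhere dense. Consider the basic open set given by $Y\cap[0,m)=Y_0$ and $Z\cap[0,m)=Z_0$. Since $\mathfrak K_{[m,\infty)}\notin\mathcal L(P^{Z_0})$, there is $x\in\mathfrak K$ with $f(x)\geq m$ such that $g(x)$ is undefined or $x\notin P^{Z_0}_{g(x)}$. Require further that $f(x)\in Y$ and, if $g(x)=2j+1$, that $Z$ agrees with $Z_0$ at $j$. On the resulting nonempty open set, $g$ fails at $x$. This proves the claim.

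There are countably many functionals, so the set of $(Y,Z)$ with $\mathcal L(P^Y)\subseteq\mathcal L(P^Z)$ is meagre. Mycielski's theorem gives an antichain of size $2^{\aleph_0}$ in the interval, a contradiction. ∎

**Theorem 3.6.** *If $[\mathbf a,\mathbf b]$ is narrow and $V_p(\mathbf a)\to V_p(\mathbf b)$ is injective, then $\mathbf a$ and $\mathbf b$ agree near $p$.*

*Proof.* Choose representatives $P\preceq Q$, witnessed by $r$, and let $h$ be as in Definition 2.4 for $Q$. Let $R_n$ be the cylinder of points that first differ from $p$ at position $n$. For $T\subseteq\omega$, put $R_T=\bigcup_{n\in T}R_n$. We construct a degree that behaves like $\mathbf b$ on $R_T$ and like $\mathbf a$ elsewhere.

By injectivity, a $Q$-block $B$ contains at most one member of $V_p(P)$. Call it $B^*$, and put $B^*=\emptyset$ if there is none. The nonempty sets among
$$(B\cap R_T)\cup B^*\quad(B\text{ a }Q\text{-block}),\qquad C\setminus R_T\quad(C\text{ a }P\text{-block},\ C\notin V_p(P))$$
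partition $X$. We make them the blocks of a named partition $G^T$ as follows.

- If $Q_j\neq\emptyset$, then $\langle0,j\rangle$ names $(Q_j\cap R_T)\cup Q_j^*$.
- If $P_i\cap[\sigma]$ is nonempty and lies in one block, then $\langle1,i,\sigma\rangle$ names that block.
- If $W_e\neq\emptyset$, then $\langle2,e\rangle$ names the block containing $x_e$.

All other names denote $\emptyset$. Let $\mathbf g_T=\mathcal L(G^T)$.

*Claim 1: $\mathbf a\leq\mathbf g_T\leq\mathbf b$.* Each block of $G^T$ lies in a $Q$-block. Sending the three kinds of name to $j$, $r(i)$ and $h(e)$ therefore shows that $G^T\preceq Q$.

Now let $\mathfrak K\in\mathbf a$, and suppose first that $p\notin\widehat{\mathfrak K}$. Take a functional $f$ that $P$-learns $\mathfrak K$ and is undefined at $p$. For $x\in\mathfrak K$, the use $\sigma$ of $f(x)$ is not an initial segment of $p$, so $[\sigma]$ lies in a single $R_n$. Thus $P_{f(x)}\cap[\sigma]$ lies in one block of $G^T$, and $\langle1,f(x),\sigma\rangle$ is a correct answer on $x$.

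Suppose next that $p\in\widehat{\mathfrak K}$. For some neighbourhood $U$ of $p$, the family $\mathfrak K\cap U$ lies in a member of $V_p(P)$, and hence in a block of $G^T$. The first case applies to $\mathfrak K\setminus U$. So $\mathfrak K\in\mathbf g_T$.

*Claim 2: $\mathbf g_T$ agrees with $\mathbf b$ on $R_T\cup\{p\}$.* If $x\in Q_j\cap R_T$, then $\langle0,j\rangle$ is a correct answer on $x$. The same holds if $x=p\in Q_j$, since the $P$-block of $p$ is then $Q_j^*$.

*Claim 3: $\mathbf g_T$ agrees with $\mathbf a$ on the complement of $R_T$.* Each nonempty set $G^T_m\setminus R_T$ lies in a $P$-block. Let $P'_{2m+1}$ be that block, or $\emptyset$ if the set is empty, and let $P'_{2i}=P_i$. A nonempty $P'_{2m+1}$ lies in the same $Q$-block as $G^T_m$, so $P\preceq P'\preceq Q$. By Lemma 3.5, $\mathcal L(P')=\mathbf a$. If $f$ $G^T$-learns a family disjoint from $R_T$, then $2f+1$ $P'$-learns it. This proves the claim.

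Claims 2 and 3 give:
$$\text{if }\mathbf g_T\leq\mathbf g_{T'},\text{ then }\mathbf a\text{ and }\mathbf b\text{ agree on }R_{T\setminus T'}\cup\{p\}.\tag{1}$$

Suppose now that $\mathbf a$ and $\mathbf b$ agree on no neighbourhood of $p$. We find pairwise disjoint sets $T_0,T_1,\dots$ such that they disagree on every $R_{T_m}\cup\{p\}$. If they disagree on infinitely many $R_n$, singletons will do.

Otherwise, choose $n_0$ such that they agree on each $R_n$ with $n\geq n_0$, and choose $\mathfrak K\in\mathbf b\setminus\mathbf a$ contained in $[p\restriction n_0]$. By Lemma 2.6(a), $\mathfrak K\cap[p\restriction n]\notin\mathbf a$ for every $n$. Hence, for each functional $g$ that $P$-learns $\mathfrak K\cap\{p\}$, the set
$$N_g=\{n:g\text{ does not }P\text{-learn }\mathfrak K\cap R_n\}$$
is infinite. There are countably many such sets, so we can choose disjoint sets $T_m$, each meeting every $N_g$. Then $\mathfrak K\cap(R_{T_m}\cup\{p\})\in\mathbf b\setminus\mathbf a$, as required.

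For $I\subseteq\omega$, put $T(I)=\bigcup_{m\in I}T_m$. By (1), $\mathbf g_{T(I)}\leq\mathbf g_{T(I')}$ implies $I\subseteq I'$. Thus $[\mathbf a,\mathbf b]$ is not narrow, a contradiction. ∎

Together with Lemma 2.6(a), this yields the following.

**Corollary 3.7.** *If $\mathbf a<\mathbf b$ and $[\mathbf a,\mathbf b]$ is narrow, then for some $p$ the kernel $\sim_{\mathbf b,p}$ relates two distinct members of $V_p(\mathbf a)$.*

## 4. Structural properties of the computable hierarchy

We first describe the posets that will occur. Let $\Pi_k$ be the partition lattice, that is, the lattice of equivalence relations on $\{1,\dots,k\}$.

**Definition 4.1.** Let $\Delta_1,\dots,\Delta_k$ be closed, possibly empty, subsets of $2^\omega$. The **trace** of a locally constant map $t\colon2^\omega\to\Pi_k$ is
$$\{(p,i,j):i\neq j,\ p\in\Delta_i\cap\Delta_j,\ (i,j)\in t(p)\}.$$
The **trace poset** $\Pi(\Delta_1,\dots,\Delta_k)$ is the set of all traces, ordered by inclusion.

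Trace posets are countable, since there are only countably many such maps $t$. A locally constant map on a closed subset of $2^\omega$ extends to the whole space. Hence moving $\bigcup_i\Delta_i$ by a topological embedding does not change the trace poset up to isomorphism. Neither does adding or deleting an empty $\Delta_i$. By placing several systems in disjoint cylinders, we see that a finite product of trace posets is isomorphic to a trace poset.

### 4.1. Every narrow interval is a trace poset

**Theorem 4.2.** *Every narrow interval of $\mathsf{CTLH}$ is isomorphic to a trace poset.*

*Proof.* Let $[\mathbf a,\mathbf b]$ be narrow, with representatives $P\preceq Q$. Kernels are taken over $\mathbf a$.

*Step 1: we may assume that all but finitely many $P$-blocks are $Q$-blocks.* Fix $p$, and write $\theta_p$ for $\sim_{\mathbf b,p}$. This kernel relates only finitely many pairs of distinct blocks. Otherwise it would relate infinitely many pairwise disjoint pairs, and merging arbitrary sets of these pairs would embed $\mathcal P(\omega)$ in the interval.

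The map $V_p(P/\theta_p)\to V_p(Q)$ is injective. By Theorem 3.6, $\mathbf b$ agrees with $\mathcal L(P/\theta_p)$ near $p$. Compactness gives a finite clopen partition $(U_m)$ and points $p_m$ such that $\mathbf b$ agrees with $\mathcal L(P/\theta_{p_m})$ on $U_m$. The representatives
$$\langle m,i\rangle\mapsto P_i\cap U_m,\qquad\langle m,i\rangle\mapsto(P/\theta_{p_m})_i\cap U_m$$
of $\mathbf a$ and $\mathbf b$ have the required property.

Let $C_1,\dots,C_k$ be the $P$-blocks that are not $Q$-blocks. If there are none, the interval is trivial by Corollary 3.7. Otherwise, let $\theta\in\Pi_k$ relate $i$ and $j$ when $C_i$ and $C_j$ lie in the same $Q$-block. We regard members of $\Pi_k$ as relations on these blocks.

*Step 2: degrees in the interval with the same kernel at $p$ agree near $p$.* We first show that $V_p(\mathbf a)\to V_p(\mathbf d)$ is onto for every $\mathbf d\in[\mathbf a,\mathbf b]$. Let $D\in V_p(\mathbf d)$. Near $p$, the block $D$ lies in a $Q$-block, which is a finite union of $P$-blocks. So $p\in\widehat{D\cap C}$ for some $P$-block $C$. Then $C\in V_p(P)$, and $C$ meets $D$ in every neighbourhood of $p$. Hence $C$ is mapped to $D$.

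If $\mathbf d$ and $\mathbf d'$ have the same kernel at $p$, then so does $\mathbf d\wedge\mathbf d'$. By the surjectivity just proved, the maps from $V_p(\mathbf d\wedge\mathbf d')$ to $V_p(\mathbf d)$ and to $V_p(\mathbf d')$ are injective. By Theorem 3.6, all three degrees agree near $p$.

It follows that a degree in the interval is determined by its kernels. Applying this to $\mathbf d$ and $\mathbf d\wedge\mathbf d'$, for arbitrary $\mathbf d,\mathbf d'$ in the interval, gives
$$\mathbf d\leq\mathbf d'\iff{\sim_{\mathbf d,p}}\subseteq{\sim_{\mathbf d',p}}\text{ for all }p.\tag{2}$$

*Step 3: the possible kernels.* Let $t\colon2^\omega\to\Pi_k$ be locally constant, with $t(p)\subseteq\theta$ for all $p$. Glue the degrees $\mathcal L(P/\eta)$ along the sets $t^{-1}(\eta)$ to obtain $\mathbf d_t\in[\mathbf a,\mathbf b]$. The kernel of $\mathbf d_t$ at $p$ relates two distinct blocks exactly when they are $C_i,C_j$ with
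$$p\in\widehat{C_i}\cap\widehat{C_j}\quad\text{and}\quad(i,j)\in t(p).$$
Conversely, any $\mathbf d\in[\mathbf a,\mathbf b]$ has at each $p$ the same kernel as some $P/\eta$ with $\eta\subseteq\theta$. By Step 2 and compactness, $\mathbf d=\mathbf d_t$ for some $t$.

*Step 4: the closed sets.* Let $i\neq j$ be $\theta$-related, and let $\eta$ merge only $i$ and $j$. The kernel of $P/\eta$ is nontrivial exactly at the points of $\widehat{C_i}\cap\widehat{C_j}$. If it is trivial at $p$, then $\mathcal L(P/\eta)$ agrees with $\mathbf a$ near $p$ by Step 2, so the kernel is trivial throughout a neighbourhood of $p$. Thus $\widehat{C_i}\cap\widehat{C_j}$ is closed.

Let $\Delta_i$ be the union of the sets $\widehat{C_i}\cap\widehat{C_j}$ over all $j\neq i$ with $(i,j)\in\theta$. Each $\Delta_i$ is closed, and $\Delta_i\cap\Delta_j=\widehat{C_i}\cap\widehat{C_j}$ for distinct $\theta$-related $i,j$. By (2) and Step 3, the interval is isomorphic to the product of the trace posets $\Pi((\Delta_i)_{i\in I})$, where $I$ ranges over the $\theta$-classes. ∎

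### 4.2. Every trace poset is a final segment

For the converse we need many points of $\widehat X$ that are not targets.

**Lemma 4.3.** *There is a set $\Omega\subseteq\widehat X\setminus X$, homeomorphic to $2^\omega$, whose intersection with each $\Sigma^0_1$ class is compact.*

*Proof.* The set $\widehat X$ is $G_\delta$, hence Polish. By (J3), each cofinite set $A$ is the limit of the sets $A\setminus\{n\}$. The closure of the cofinite sets in $\widehat X$ therefore has no isolated points, and is uncountable. So $\widehat X\setminus X$ is an uncountable Polish space.

Refine its topology by declaring the complement of every $\Sigma^0_1$ class open, and let $\Omega$ be a copy of $2^\omega$ in the finer topology. By compactness, the two topologies coincide on $\Omega$. ∎

**Proposition 4.4.** *Let $(\Delta_i)_{i\in I}$ be a nonempty countable system of nonempty closed subsets of $\Omega$ whose union $\Delta$ is closed. There is a universal tolerance relation $E$, with one class for each $i\in I$, that has the following properties. Here $C_i$ denotes the set of targets in the $i$-th class.*

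(a) *$\widehat{C_i}\cap\Delta=\overline{C_i}\cap\Delta=\Delta_i$.*

(b) *If $\mathbf d\geq\mathcal L(E)$, then $\mathfrak K\in\mathbf d$ if and only if every $p\in\widehat{\mathfrak K}\cap\Delta$ has a neighbourhood $U$ with $\mathfrak K\cap U\in\mathbf d$.*

*Proof.* A *gap* is a maximal cylinder disjoint from $\Delta$. The gaps partition $2^\omega\setminus\Delta$, which contains $X$. We colour them with elements of $I$.

List the pairs $(i,O)$ such that $O$ is a $\Sigma^0_1$ class and $\Delta_i\not\subseteq O$. For the $m$-th pair, choose $p\in\Delta_i\setminus O$ and a cylinder $U\ni p$ of diameter at most $2^{-m}$ that avoids the finitely many gaps already coloured. Since $p\in\widehat{X\cap U}$, there is $x\in(X\cap U)\setminus O$. The gap containing $x$ lies inside $U$, because $U$ meets $\Delta$. Give this gap colour $i$.

Afterwards, give each remaining gap $[\sigma]$ a colour $i$ such that $[\sigma^-]$ meets $\Delta_i$, where $\sigma^-$ is $\sigma$ without its last bit. Let $C_i$ be the set of targets in gaps of colour $i$. These are the classes of $E$, with the empty set added to one of them.

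Each $C_i$ is relatively open in $X$. By (J3), any increasing sequence of finite sets with union a target $A$ is eventually in the class of $A$. This property characterises universality [CRSM26, Theorem 3.10], so $E$ is universal.

We verify (a). The first part of the colouring ensures that every $\Sigma^0_1$ class containing $C_i$ contains $\Delta_i$, so $\Delta_i\subseteq\widehat{C_i}$. For every $\varepsilon>0$, all but finitely many gaps of colour $i$ lie within distance $\varepsilon$ of $\Delta_i$. Hence $\overline{C_i}\cap\Delta\subseteq\Delta_i$.

For (b), we first show that $\mathfrak K\in\mathcal L(E)$ whenever $\widehat{\mathfrak K}\cap\Delta=\emptyset$. The sets $O\cap\Delta$, for $\Sigma^0_1$ classes $O\supseteq\mathfrak K$, are compact and closed under finite intersections. Their intersection is empty, so one such $O$ misses $\Delta$. Given $x\in\mathfrak K$, enumerate $O$ until a cylinder $[\sigma]\ni x$ appears. Using $\emptyset'$, search for $e$ with $W_e\neq\emptyset$ and $x_e\in[\sigma]$. The search succeeds, because $x$ is a target. Since $[\sigma]$ lies in one gap, $e$ is a correct answer.

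In general, $\widehat{\mathfrak K}\cap\Delta$ is compact. If the condition in (b) holds, finitely many of the neighbourhoods $U$ cover this set. The part of $\mathfrak K$ outside them belongs to $\mathcal L(E)$ by the preceding paragraph. So $\mathfrak K\in\mathbf d$ by Lemma 2.6(a). The converse is immediate. ∎

**Theorem 4.5.** *Every trace poset is isomorphic to $[\mathcal L(E),\mathbf 1]$ for some universal relation $E$ with finitely many classes.*

*Proof.* The one-element poset is $[\mathbf 1,\mathbf 1]$. Otherwise we may assume that $\Delta_1,\dots,\Delta_k$ are nonempty subsets of $\Omega$. Take $E$ from Proposition 4.4, and let $P$ be its named partition, with blocks $C_1,\dots,C_k$. For $p\in\Delta$ we have $V_p(P)=\{C_i:p\in\Delta_i\}$. For $\mathbf d\geq\mathcal L(E)$, define
$$\Phi(\mathbf d)=\{(p,i,j):i\neq j,\ p\in\Delta_i\cap\Delta_j,\ C_i\sim_{\mathbf d,p}C_j\}.$$

Let $\mathbf d=\mathcal L(G)$ and $p\in\Delta$. By Proposition 4.4(a) and Lemma 3.2, there is a neighbourhood $U_p$ of $p$ that meets only those $C_i$ that belong to $V_p(P)$, and within which each of them lies in one $G$-block. Two targets in $U_p$ thus lie in the same $G$-block exactly when their $P$-blocks are $\sim_{\mathbf d,p}$-related.

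Proposition 4.4(b) and Lemma 3.2 now show that $\mathfrak K\in\mathbf d$ if and only if, near each $p\in\widehat{\mathfrak K}\cap\Delta$, the family $\mathfrak K$ lies in the union of one $\sim_{\mathbf d,p}$-class. Hence $\Phi$ is an order embedding.

For $q\in U_p\cap\Delta$, the kernel at $q$ is the restriction of the kernel at $p$. By compactness of $\Delta$, the set $\Phi(\mathbf d)$ is a trace. Conversely, the trace of any $t$ equals $\Phi(\mathbf d)$ for the degree $\mathbf d$ obtained by gluing the $\mathcal L(P/\eta)$ along the sets $t^{-1}(\eta)$. ∎

Theorems 4.2 and 4.5 combine to give the classification.

**Theorem 4.6.** *Every interval of $\mathsf{CTLH}$ is countable or contains an antichain of size $2^{\aleph_0}$. For a countable poset $L$, the following are equivalent:*

1. *$L$ is isomorphic to an interval of $\mathsf{CTLH}$;*
2. *$L$ is isomorphic to a final segment consisting of universal degrees;*
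3. *$L$ is isomorphic to a trace poset.*

**Corollary 4.7.**

(a) *Up to isomorphism, the finite intervals of $\mathsf{CTLH}$ are exactly the finite products of finite partition lattices.*

(b) *Every countable Boolean algebra is isomorphic to a final segment.*

(c) *$\mathsf{CTLH}$ has $2^{\aleph_0}$ coatoms and no atoms. It is not dense and is not elementarily equivalent to $\mathsf{TLH}$.*

(d) *$\mathsf{CTLH}$ is a lower semilattice but not an upper semilattice.*

*Proof.* (a) If a trace poset is finite, then each $\Delta_i\cap\Delta_j$ with $i\neq j$ has finitely many relatively clopen subsets, and so is finite. The poset is then the product of the lattices $\Pi_{k(p)}$ over the finitely many $p$ with $k(p):=|\{i:p\in\Delta_i\}|\geq2$. Conversely, $\Delta_1=\dots=\Delta_k=\{p\}$ gives $\Pi_k$.

(b) The poset $\Pi(\Delta,\Delta)$ is the algebra of clopen subsets of $\Delta$. Apply Stone duality.

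(c) For $p\in\Omega$, taking $\Delta_1=\Delta_2=\{p\}$ gives a coatom. For clopen $U$, this coatom contains $X\cap U$ exactly when $p\notin U$. Different points therefore give different coatoms. By contrast, $\mathsf{TLH}$ has none [CRSM26, Theorem 4.15]. The blocks of equality are singletons, so $|V_p(\mathbf 0)|\leq1$ for every $p$. By Corollary 3.7, $\mathbf 0$ has no cover.

(d) Meets exist by Lemma 2.6. Let $\Delta_1=\Delta_2$ consist of an injective convergent sequence and its limit $p$, and let $\Delta_3=\{p\}$. Consider the two traces that merge only $1,3$ and only $2,3$ at $p$. A common upper bound merges $1,2$ at $p$, and hence at almost all terms of the sequence. Removing one such term gives a smaller common upper bound. So joins fail in a final segment, and therefore in $\mathsf{CTLH}$. ∎

## 5. The first-order theory of the computable hierarchy

Corollary 3.7 describes the covers of *every* degree. This will let us recognise standard models of arithmetic by a first-order condition.

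Fix $\mathbf a=\mathcal L(P)$. A **vertex** is a pair $(p,C)$ with $C\in V_p(P)$. An **edge** is a set of two vertices with the same first coordinate. A degree $\mathbf d\geq\mathbf a$ **contracts** the edge $\{(p,C),(p,D)\}$ if $C\sim_{\mathbf d,p}D$.

**Lemma 5.1.** *Each cover $\mathbf c$ of $\mathbf a$ contracts exactly one edge. A degree $\mathbf d\geq\mathbf a$ lies above $\mathbf c$ if and only if it contracts this edge. In particular, distinct covers have distinct edges.*

*Proof.* By Corollary 3.7, $\mathbf c$ contracts some edge $\epsilon$, and so does every degree above $\mathbf c$. If $\mathbf d$ contracts $\epsilon$, then so does $\mathbf c\wedge\mathbf d$. Thus $\mathbf a<\mathbf c\wedge\mathbf d\leq\mathbf c$, which gives $\mathbf c\leq\mathbf d$. For any other edge $\epsilon'$, Lemma 3.4(b) gives a degree that contracts $\epsilon$ but not $\epsilon'$. That degree lies above $\mathbf c$, so $\mathbf c$ does not contract $\epsilon'$. ∎

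**Lemma 5.2.** *There are a universal degree $\mathbf a$ and a point $p$ such that $V_p(\mathbf a)$ is infinite and every edge over $p$ is the edge of a cover of $\mathbf a$.*

*Proof.* Fix $p\in\Omega$ and apply Proposition 4.4 with $\Delta_i=\{p\}$ for all $i\in\omega$. Let $\mathbf a$ be the resulting degree. For $i\neq j$, let $\mathbf c>\mathbf a$ be obtained by merging $C_i$ and $C_j$. Suppose that $\mathbf a\leq\mathbf d\leq\mathbf c$.

By Lemma 3.2, any $\mathfrak K\in\mathbf c$ with $p\in\widehat{\mathfrak K}$ lies, near $p$, either in one $C_l$ or in $C_i\cup C_j$. If $C_i\sim_{\mathbf d,p}C_j$, Proposition 4.4(b) therefore gives $\mathbf d=\mathbf c$.

Otherwise $C_i$ and $C_j$ lie, near $p$, in different blocks of a representative of $\mathbf d$. Any $\mathfrak K\in\mathbf d$ with $p\in\widehat{\mathfrak K}$ then lies in one $C_l$ near $p$, and Proposition 4.4(b) gives $\mathbf d=\mathbf a$. ∎

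**Theorem 5.3.** *The first-order theory of $(\mathsf{CTLH},\leq)$ is computably isomorphic to true second-order arithmetic. So is the theory of the subposet of universal degrees.*

*Proof.* We interpret the standard model using parameters from a nonempty definable set.

*Triangles.* Say that three distinct covers of $\mathbf a$ form a *triangle* if every degree above two of them is above the third. This holds exactly when their edges form a cycle of length three. One direction follows from Lemma 5.1 and the transitivity of kernels. For the other, three edges that do not form a cycle form a forest. By Lemma 3.4(b), some degree then contracts two of them and not the third.

Fix a triangle $\mathbf c_1,\mathbf c_2,\mathbf c_3$, and let $v$ be the common vertex of the edges of $\mathbf c_1$ and $\mathbf c_2$. Let $S$ be the set of covers of $\mathbf a$, other than these three, that belong both to a triangle with $\mathbf c_1$ and to a triangle with $\mathbf c_2$. This set is definable from the parameters.

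The edge of any $\mathbf c\in S$ meets the edges of $\mathbf c_1$ and $\mathbf c_2$, and is not the edge of $\mathbf c_3$. It therefore has the form $\{v,z(\mathbf c)\}$. The map $z$ is injective, and all its values lie over the same point as $v$. In particular, $S$ is countable.

*Subsets of $S$.* Every $N\subseteq S$ equals $\{\mathbf c\in S:\mathbf c\leq\mathbf d\}$ for some $\mathbf d\geq\mathbf a$. To obtain $\mathbf d$, merge $v$ with the vertices $z(\mathbf c)$ for $\mathbf c\in N$, and apply Lemma 5.1.

*Equivalence relations on $S$.* For $\mathbf d\geq\mathbf a$, write $\mathbf c\approx_{\mathbf d}\mathbf c'$ if every degree above $\mathbf d$ lies above both or neither of $\mathbf c,\mathbf c'$. Every equivalence relation $\eta$ on $S$ has this form. Indeed, transfer $\eta$ to blocks using $z$, and let $\mathbf d=\mathcal L(P/\eta)$. If $\mathbf c$ and $\mathbf c'$ are $\eta$-related, then $\mathbf c\approx_{\mathbf d}\mathbf c'$ by Lemma 5.1 and the transitivity of kernels. If they are not, add $v$ to the class of $z(\mathbf c)$. This gives a degree above $\mathbf d$ and $\mathbf c$ but not above $\mathbf c'$.

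*Arithmetic.* We now use the familiar coding of relations by equivalence relations (compare [She73]). Given $N\subseteq S$, three degrees $\mathbf d_1,\mathbf d_2,\mathbf d_3\geq\mathbf a$ define the relation
$$\{(n_1,n_2,n_3)\in N^3:(\exists w\in S\setminus N)\ w\approx_{\mathbf d_i}n_i\text{ for }i=1,2,3\}.$$
If $S\setminus N$ is infinite, every $R\subseteq N^3$ arises in this way. Choose distinct elements $w_{\bar n}\in S\setminus N$ for $\bar n\in R$, and let the $i$-th equivalence relation be generated by the pairs $(w_{\bar n},n_i)$.

Consider a tuple of parameters consisting of $\mathbf a$, a triangle over $\mathbf a$, a code for a set $N\subseteq S$, and codes for two ternary relations on $N$. Call it *correct* if these relations are the graphs of operations $+$ and $\times$ satisfying the second-order Peano axioms, with induction for all coded subsets of $N$. Correctness is a first-order condition.

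Since every subset of $N$ is coded, each correct tuple interprets the standard model together with its full power set. Correct tuples exist, because Lemma 5.2 provides parameters for which $S$ is infinite. Thus a sentence of second-order arithmetic is true if and only if its translation holds for some correct tuple.

All degrees used in the interpretation lie above $\mathbf a$, and the degree in Lemma 5.2 is universal. Since the universal degrees are closed upwards, the same translation works for that subposet.

Conversely, tolerance relations can be coded by subsets of $\omega$. By Lemma 2.3, $\mathcal L(E)\subseteq\mathcal L(F)$ holds exactly when, for each functional $f$, some functional is $F$-correct on every target on which $f$ is $E$-correct. This condition is arithmetical in $E$ and $F$. Universality is also expressible in second-order arithmetic. Hence both theories reduce to true second-order arithmetic. All the reductions can be made injective by padding, and Myhill's isomorphism theorem completes the proof. ∎

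## 6. Benchmark relations and computable learners

Recall that $E^{\mathrm{ce}}_0$ relates sets with finite symmetric difference. The relation $E^{\mathrm{ce}}_{\max}$ relates two sets if both are empty, both are infinite, or they have the same maximum. In [CRSM26, Proposition 5.4] it is shown that $E^{\mathrm{ce}}_0\leq_{\mathrm{Learn}}E^{\mathrm{ce}}_{\max}$, and the authors ask whether this persists for computable learners.

We determine the oracles for which it does. The proof uses a self-describing family in the style of [CL82, CS83]. The same highness condition appears in the theorem of Adleman and Blum on learning all computable functions [AB91].

**Theorem 6.1.** *For $Z\subseteq\omega$, the following are equivalent:*

1. *every family with a $Z$-computable $E^{\mathrm{ce}}_0$-learner has a $Z$-computable $E^{\mathrm{ce}}_{\max}$-learner;*
2. *$\emptyset''\leq_T Z'$.*

*In particular, $\mathcal L(E^{\mathrm{ce}}_0)\not\subseteq\mathcal L(E^{\mathrm{ce}}_{\max})$.*

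*Proof.* Let $\mathrm{Inf}=\{e:W_e\text{ is infinite}\}$, so that $\mathrm{Inf}\equiv_T\emptyset''$.

Assume (2). Then $\mathrm{Inf}$ is the limit of a $Z$-computable approximation. Given an $E^{\mathrm{ce}}_0$-learner, copy its hypothesis when that hypothesis currently appears to be in $\mathrm{Inf}$. Otherwise output a canonical index for the singleton of the largest number seen. The final hypothesis of the given learner is in $\mathrm{Inf}$ exactly when the target is infinite, so the new learner succeeds.

Assume (1). Choose a computable $r$ with
$$W_{r(e)}=\{e+n:W_e\text{ has at least }n\text{ elements}\},$$
and let $\mathfrak K$ consist of the targets $A$ with $A\mathrel{E^{\mathrm{ce}}_0}W_{r(\min A)}$. Applying $r$ to the least number seen gives a computable $E^{\mathrm{ce}}_0$-learner for $\mathfrak K$. Let $\mathbf M\leq_T Z$ be an $E^{\mathrm{ce}}_{\max}$-learner for $\mathfrak K$.

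We claim that $e\in\mathrm{Inf}$ if and only if some string $\sigma$ containing $e$ is stable for $\mathbf M$ on $[e,\infty)$, in the sense of the proof of Lemma 2.3. If $e\in\mathrm{Inf}$, then $[e,\infty)\in\mathfrak K$, and we can append $e$ to a locking sequence. If $e\notin\mathrm{Inf}$, then $\mathfrak K$ contains every finite set with minimum $e$. Such a string $\sigma$ would make $\mathbf M$ converge to the same index on two of these sets with different maxima, which is impossible.

Thus $\mathrm{Inf}$ is $\Sigma^0_2$ relative to $Z$. It is also $\Pi^0_2$, so $\mathrm{Inf}\leq_T Z'$. ∎

This is the only comparison between the benchmark relations of [CRSM26, Section 5] that changes for computable learners. All non-reductions persist by Lemma 2.2. The other reductions follow from inclusions between relations, or from the fact that a computable learner finds the minimum of any target in the limit.

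## 7. Conclusion and open questions

For computable learners, the countable intervals of the tolerant learning hierarchy are governed by the points at which the hulls of classes meet. These points determine the covers of every degree, and the covers carry a full model of second-order arithmetic. Every type of countable interval, and the full complexity of the theory, already appears among relations that non-effective learning does not distinguish.

We close with three questions.

1. Define the hierarchy using learners with an oracle $Z$. Does its isomorphism type depend on $Z$?
2. Is the theory of the degrees of arithmetical tolerance relations computably isomorphic to true first-order arithmetic?
3. Which countable intervals occur for computable learners under behaviourally correct convergence?
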